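\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\arsinh}{arsinh}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Sharp Trapping Threshold for Multi-Randomized Kaczmarz}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-randomized Kaczmarz (MRK) method solves several shuffled linear systems at once by projecting the nearest of several iterates onto each sampled equation. It converges almost surely, and it is fast in experiments with two classes. We ask how many classes it can tell apart. For every sufficiently large fixed number of classes, we prove that randomly initialized MRK with a small swap probability takes superpolynomial time on Gaussian systems of polynomial size, and exponential time on a stream of Gaussian rows. With many iterates we find the exact threshold. Given at most four classes in dimension $d$, the iterates begin to distinguish them within $O(d\log d)$ steps. Given five or more, they are trapped. With relaxation parameter $\eta$, trapping occurs exactly when the number of classes exceeds $1+3(2-\eta)^2/\eta$.
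\end{abstract}

\section{Introduction}

A large data set may contain several subgroups, each following its own linear law, with no record of which observation belongs to which. George, Yaniv and Needell \cite{GYN} adapted the randomized Kaczmarz method \cite{SV} to this setting. Their MRK method keeps one iterate per subgroup and reads one row at a time. They prove local linear convergence and, when the update is occasionally given to a random iterate, almost sure global convergence. Their global bound is very slow, whereas their experiments, all with two subgroups, reach the linear rate quickly. We show that with more subgroups the method really is slow, even on Gaussian data.

Formally, there are $K$ unknown solutions $x_*^{(1)},\dots,x_*^{(K)}\in\R^d$ with mean $\bar x_*$. An equation of class $l$ is a pair $(a,b)$ with $b=\ip{a}{x_*^{(l)}}$, and the classes are hidden. After $k$ steps the method holds $N$ iterates $x_k^{(1)},\dots,x_k^{(N)}$. Before it can converge, some iterate must correlate with what distinguishes one class from the others.

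\begin{definition}[Separation time]
For $\delta>0$, let $k_\delta$ be the first $k$ such that
\[
\max_{j,l}\big|\ip{x_k^{(j)}-\bar x_*}{x_*^{(l)}-\bar x_*}\big|\ge\delta .
\]
\end{definition}

The problem is also called mixed linear regression. For two classes with opposite solutions, expectation-maximization (EM) converges globally \cite{KQ}, and Tan and Vershynin \cite{TV} prove that the Kaczmarz method for phase retrieval reaches its linear phase after $O(d\log d)$ fresh rows. For many classes, EM converges locally \cite{KC}, and tensor initialization solves the instances studied here in polynomial time \cite{YCS}. The closest negative results we know concern population EM for Gaussian mixtures, which can fail from a random start \cite{Jin}, even with extra components \cite{ZZ}. On the other hand, extra components give global convergence for mixtures of linear experts with well-separated covariates \cite{CVD}. We know of no earlier superpolynomial lower bound for MRK, or for a similar online method on Gaussian mixed linear regression.

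We follow the inner products of the iterates through a differential equation. This approach comes from statistical physics \cite{SS}; rigorous treatments include \cite{BGJ,TV}. In particular, Biehl, Freking and Reents \cite{BFR} found that the learning rate decides whether two competing cluster prototypes leave a symmetric state. Our contributions are to determine exactly when the symmetric state of MRK is stable, to show that a random start reaches it, and to show that the trap survives the reuse of rows.

\section{The Method and Its Threshold}

Algorithm~\ref{alg} is the method of \cite{GYN} when $N=K$ and $\eta=1$. We also allow two natural remedies for slow convergence: extra iterates, and a relaxation parameter $\eta$.

\begin{algorithm}
\caption{MRK with $N$ iterates and relaxation}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} iterates $x_0^{(1)},\dots,x_0^{(N)}$, swap probability $r$, relaxation $\eta\in(0,2)$.
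\For{$k=0,1,2,\dots$}
\State Sample an equation $(a,b)$ and set $g_j=\ip{a}{x_k^{(j)}}-b$ for each $j$.
\State Let $j_0$ be the first index minimizing $|g_j|$.
\State With probability $1-r$ set $j_1=j_0$. Otherwise draw $j_1$ uniformly from $\{1,\dots,N\}$.
\State Set $x_{k+1}^{(j_1)}=x_k^{(j_1)}-\eta\,|g_{j_0}|\sgn(g_{j_1})\,a/\|a\|^2$ and keep the other iterates.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{assumption}\label{asm}
Each class has $m$ rows with law $\mathcal N(0,I_d)$. The solutions and initial iterates have law $\mathcal N(0,I_d/d)$. All these vectors are independent, and equations are sampled uniformly with replacement. Either $d^3\le m\le\exp(d^{1/4})$, or $m=\infty$, meaning that each step uses a fresh row of a uniformly random class.
\end{assumption}

Assumption~\ref{asm} is in force throughout. We fix $K,N,\eta,r$, and \emph{with high probability} means with probability tending to one as $d\to\infty$. Put
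\[
T(c)=\exp\big(c\sqrt{d/\log m}\big)\quad\text{if }m<\infty,\qquad T(c)=\exp(cd)\quad\text{if }m=\infty .
\]
The first theorem concerns the original method.

\begin{theorem}[MRK is trapped by many classes]\label{thm:orig}
There is an absolute constant $K_0$ with the following property. Let $N=K\ge K_0$ and $\eta=1$. There are $r_0,c,C>0$, depending only on $K$, such that for $r\in[0,r_0]$, with high probability, all $j,l$ satisfy
\begin{align*}
\|x_k^{(j)}-x_*^{(l)}\|^2&\ge1.9&&\text{for }0\le k\le T(c),\\
\|x_k^{(j)}-x_*^{(l)}\|^2&\in[4.9,\,5.1]&&\text{for }Cd\le k\le T(c).
\end{align*}
\end{theorem}

The squared distances start near $2$, so the error grows and then stays large. The finite systems almost surely satisfy the uniqueness assumption of \cite{GYN}: if $K$ vectors fit all equations, then for each class one of them fits $m/K\ge d$ of its equations and so equals its solution. Also, $r_0$ is independent of $d$, while the contraction estimate in \cite{GYN} uses $r=O(1/d)$. Theorem~\ref{thm:orig} therefore covers the range in which almost sure convergence is proved there.

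\begin{theorem}[Sharp threshold]\label{thm:sharp}
For $\eta\in(0,2)$ put $R(\eta)=3(2-\eta)^2/\eta$. There is $N_0(\eta)$ such that the following hold for all $N\ge N_0(\eta)$ and $K\ge2$.
\begin{enumerate}
\item[(a)] If $K-1>R(\eta)$, then for every $\delta>0$ there are $r_0,c>0$ such that, for $r\in[0,r_0]$, $k_\delta>T(c)$ with high probability.
\item[(b)] If $K-1\le R(\eta)$, then there are $\delta,r_0,C>0$ such that, for $r\in[0,r_0]$, $k_\delta\le Cd\log d$ with high probability.
\end{enumerate}
The constants do not depend on $d$ or $m$.
\end{theorem}

Since $R(1)=3$, the threshold for exact projections lies between four and five classes. For $\eta>4/3$ even two classes trap the method, and for large $K$ escape requires $\eta\le(12+o(1))/K$. Part (b) asserts separation only, and not convergence.

\section{Proofs}

The argument has four steps.
\begin{enumerate}
\item We compute the drift of the inner products and expand it for large $N$.
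\item We show that its flow carries the initial state to a symmetric equilibrium, and decide when that equilibrium is stable.
\item In the stable case, we show that the algorithm follows the flow for $T(c)$ steps.
\item In the unstable case, we show that sampling noise forces an escape.
\end{enumerate}
We write $\Delta$ for a one-step increment and $\one$ for a vector of ones. Set $P=I_N-\one\one^T/N$, $J(w)=w\one^T+\one w^T$ and $\rho^2=1-1/K$. The positive constants $c,C$ may change from line to line.

\subsection{Drift of the inner products}

Let $X$ have rows $x^{(j)}-\bar x_*$, and let $\Theta$ have rows $\theta_l=x_*^{(l)}-\bar x_*$. Define
\[
G=XX^T,\qquad W=X\Theta^T,\qquad \Gamma=\Theta\Theta^T,
\]
and denote columns by $W_l,\Gamma_l$. The state $z=(G,W)$ lies in the linear space of pairs with $G$ symmetric and $W\one=0$. A fresh row $a$ of class $l$ gives the residual vector $g=(X-\one\theta_l^T)a$, with covariance
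\[
\Sigma_l=G-J(W_l)+\Gamma_{ll}\one\one^T .
\]
With $f=|g_{j_0}|\sgn(g_{j_1})e_{j_1}\in\R^N$ we have $\Delta X=-\eta fa^T/\|a\|^2$, and hence
\begin{equation}\label{eq:step}
\Delta G=\frac{\eta^2ff^T-\eta f(Xa)^T-\eta(Xa)f^T}{\|a\|^2},\qquad
\Delta W=-\frac{\eta f(\Theta a)^T}{\|a\|^2}.
\end{equation}
For $g\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, put $H(\Sigma)=\E[fg^T]\Sigma^{-1}$ and $D(\Sigma)=\E[ff^T]$. Let $H_l,D_l$ be their values at $\Sigma_l$. Regressing $a$ on $g$ gives, in class $l$,
\begin{equation}\label{eq:reg}
\E[fa^T]=H_l(X-\one\theta_l^T).
\end{equation}
The numerators in \eqref{eq:step} are homogeneous of degree two in $a$, and $\|a\|$ is independent of $a/\|a\|$. So for fresh rows $\E\Delta z=F_{\Gamma,r}(z)/d$ exactly, where $F_{\Gamma,r}$ is the vector field
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot G&=\frac1K\sum_l\Big[\eta^2D_l-\eta H_l(G-\one W_l^T)-\eta(G-W_l\one^T)H_l^T\Big],\\
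\dot W&=-\frac\eta K\sum_lH_l(W-\one\Gamma_l^T).
\end{aligned}
\end{equation}
It is smooth in $(z,\Gamma,r)$ wherever all $\Sigma_l\succ0$. As $d\to\infty$, in probability,
\[
\Gamma\to\Gamma^0=I_K-\one\one^T/K,\qquad z_0\to\hat z(0)=(I_N+\one\one^T/K,\,0).
\]
Let $F=F_{\Gamma^0,0}$, and let $\hat z(t)$ be its trajectory from $\hat z(0)$.

For $r=0$ we have $f=\frac12\nabla\min_jg_j^2$ almost everywhere. Put $\Psi(w)=\E\min_j(g_j+w_j)^2$ and $L(\Sigma)=\Psi(0)$. Gaussian integration by parts and the heat equation give
\[
H=\tfrac12\nabla^2\Psi(0)=\nabla_\Sigma L,\qquad D=\Diag(H\Sigma),
\]
where $\Diag$ keeps only the diagonal. The derivative of $H$ in a symmetric direction $E$ is
\[
Q[E]_{ij}=\sum_{i',j'}Q_{iji'j'}E_{i'j'},\qquad Q_{iji'j'}=\tfrac14\partial_i\partial_j\partial_{i'}\partial_{j'}\Psi(0).
\]
We take $r=0$ in the next two subsections.

\subsection{The smallest of many residuals}

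\begin{lemma}\label{lem:asym}
Let $\Sigma=I+\tau\one\one^T$ and $\pi_N=\pi/((N+1)(N+2))$. The following hold as $N\to\infty$.
\begin{enumerate}
\item[(a)] The function $L/\pi_N-(1-2\tau)^{-1/2}$ and its first two derivatives in $\tau$ are $o(1)$ locally uniformly on $(0,\frac12)$, and $o(1/N)$ locally uniformly on $(0,\frac13)$.
\item[(b)] For large $N$, $\tau\,\partial_\tau\log L\ge2$ on $[0.48,2]$.
\item[(c)] Locally uniformly on $(0,\frac12)$, an entry of $Q$ with $n$ distinct indices is $O(L/N^n)$. With $\kappa=\tau/(1-2\tau)$,
\[
NQ_{1111}/L\to-\tfrac32(1-\kappa)^2,\qquad N^2Q_{1112}/L\to-\tfrac92\kappa(1-\kappa).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g_j=y+\xi_j$ with independent $y\sim\mathcal N(0,\tau)$ and $\xi_j\sim\mathcal N(0,1)$. Let $\varphi$ be the standard normal density and $S(y,t)=\Pr(|y+\xi_1|>t\mid y)$. Then
\begin{equation}\label{eq:prod}
\Psi(w)=\E_y\int_0^\infty2t\prod_jS(y+w_j,t)\,dt,\qquad
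1-S=2\varphi(y)\int_0^te^{-s^2/2}\cosh(ys)\,ds .
\end{equation}
Thus $S\le\exp(-\varphi(y)t/(|y|+2))$ for $t\le|y|+2$. For larger $t$ use $S\le\exp(-(t-|y|)^2/2)$. These bounds give
\begin{equation}\label{eq:dom}
\int_0^\infty t(1+|y|+t)^4S^{N/2}\,dt\le C(1+|y|)^6N^{-2}e^{y^2}.
\end{equation}

(a) Fix $y$ and let $h=\min_j|y+\xi_j|$. The variable $U=1-S(y,h)$ is the minimum of $N$ independent uniform variables. So $\bar h=U/(2\varphi(y))$ has $\E\bar h^2=\pi_Ne^{y^2}$. We claim that
\[
|h^2-\bar h^2|\le C(1+|y|)^4\,\bar h^4(1+h^2).
\]
This is immediate if $2(1+|y|)\bar h\ge1$. Otherwise use $\bar h=\int_0^he^{-s^2/2}\cosh(ys)\,ds$. The integrand exceeds $\frac12$ on $[0,1]$, so $h\le2\bar h$, and Taylor's theorem gives $|h-\bar h|\le C(1+|y|)^2\bar h^3$. This proves the claim.

Since $h\le|y|+|\xi_1|$ and $\E U^8\le CN^{-8}$, Cauchy--Schwarz bounds $|\E h^2-\pi_Ne^{y^2}|$ by $C(1+|y|)^6N^{-4}e^{2y^2}$. The right side of \eqref{eq:dom} is a second bound. Interpolating, for $\gamma\in[0,1]$,
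\[
\big|\E h^2/\pi_N-e^{y^2}\big|\le C(1+|y|)^6N^{-2\gamma}e^{(1+\gamma)y^2}.
\]
We may integrate this against the $\mathcal N(0,\tau)$ density and its $\tau$-derivatives when $1+\gamma<1/(2\tau)$. That allows some $\gamma>0$ if $\tau<\frac12$, and some $\gamma>\frac12$ if $\tau<\frac13$. Finally, $\E_ye^{y^2}=(1-2\tau)^{-1/2}$.

(b) Let $M(\tau)$ be the second moment of the density proportional to $\E[h^2\mid y]\,e^{-y^2/2\tau}$. Differentiation shows that $M$ increases with $\tau$ and that $\tau\partial_\tau\log L=(M/\tau-1)/2$. By (a), $M(0.48)\to12$. Hence $M/\tau\ge5$ on $[0.48,2]$ for large $N$.

(c) Differentiate \eqref{eq:prod} with orders $\nu_1,\dots,\nu_n\ge1$, summing to four, in $n$ distinct coordinates. The integrand becomes $2tS^{N-n}\prod_i\partial_y^{\nu_i}S$. Since $\partial_y^\nu S=-\int_{-t}^t\varphi^{(\nu)}(y+s)\,ds$, we have $|\partial_y^\nu S|\le C(1+|y|+t)^\nu(1-S)$. Also $S^{N-n}(1-S)^n\le CN^{-n}S^{N/2}$ for large $N$. These estimates and the bounds leading to \eqref{eq:dom} justify dominated convergence after the substitution $t=u/(2N\varphi(y))$. Under this substitution,
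\[
S^{N-n}\to e^{-u},\qquad N\partial_y^\nu S\to-u(-1)^\nu\mathrm{He}_\nu(y),\qquad 2t\,dt=\pi N^{-2}e^{y^2}u\,du,
\]
where $\mathrm{He}_\nu$ is the monic Hermite polynomial. Weighting $\mathcal N(0,\tau)$ by $e^{y^2}$ gives $\mathcal N(0,\kappa)$. So the entry of $Q$, multiplied by $N^n/L$, tends to
\[
\tfrac14(-1)^n(n+1)!\;\E_{y\sim\mathcal N(0,\kappa)}\prod_i\mathrm{He}_{\nu_i}(y).
\]
Now use $\E\,\mathrm{He}_4=3(1-\kappa)^2$ and $\E[\mathrm{He}_3\mathrm{He}_1]=-3\kappa(1-\kappa)$.
\end{proof}

\subsection{The symmetric equilibrium}

In this subsection, ``large $N$'' and all implied constants depend only on $\eta$.

Consider the plane $W=0$, $G=vP+p\one\one^T$. On it all $\Sigma_l$ equal $vP+s\one\one^T$, where $s=\rho^2+p$. The plane is invariant under $F$, by permutation symmetry and $\Gamma^0\one=0$. Set
\[
\omega=s/v,\qquad\Lambda(\omega)=L(P+\omega\one\one^T),\qquad\kappa(\omega)=\omega\Lambda'(\omega)/\Lambda(\omega).
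\]
Then $L=v\Lambda(\omega)$ and $D=(L/N)I$. Differentiating $L$ in $v$ and $s$ gives $H=\alpha P+\beta\one\one^T/N$, where
\begin{equation}\label{eq:ab}
\alpha=\frac{\Lambda-\omega\Lambda'}{N-1}=\frac{L(1-\kappa)}{(N-1)v},\qquad
\beta=\frac{\Lambda'}N=\frac{L\kappa}{Ns}.
\end{equation}
After division by the positive factor $\eta L/N$, the system \eqref{eq:ode} becomes
\begin{equation}\label{eq:plane}
\dot v=\frac{2N}{N-1}\big(\kappa(\omega)-\kappa_*\big),\qquad
\dot p=\frac\eta N-\frac{2\kappa(\omega)p}s,\qquad
\kappa_*=1-\frac{\eta(N-1)}{2N}.
\end{equation}

\begin{lemma}\label{lem:conv}
For large $N$ and every $K\ge2$, the trajectory $\hat z(t)$ has $v\ge1$ and $p\ge0$ and converges to an equilibrium $z_*$, which is linearly stable within the plane. At $z_*$ we have $\alpha,\beta>0$ and
\[
\kappa=\kappa_*,\qquad\frac{\rho^2}s=\frac{2-\eta}{2\kappa_*},\qquad
\omega\to\omega_\infty:=\frac{2-\eta}{2(3-\eta)}<\frac13\quad(N\to\infty).
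\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:asym} with $\tau=\omega-1/N$. It gives $\kappa(\omega)\to\omega/(1-2\omega)$ in $C^1$ on compact subsets of $(0,\frac12)$, and $\kappa\ge\frac32$ on $[0.4,2]$ for large $N$. So on $[\omega_\infty/8,2]$ we have $\kappa\ge c$, and $\kappa-\kappa_*$ has a single zero, which tends to $\omega_\infty$. Moreover $\kappa'>0$ on $[\omega_\infty/8,0.45]$.

The rectangle $1\le v\le4/\omega_\infty$, $0\le p\le1$ contains the initial point $(1,1/N+1/K)$. On it $\omega\in[\omega_\infty/8,2]$, and the field points inward on all four sides. We have $\dot p\le\eta/N-cp$ throughout, and $\dot v\ge1$ whenever $v\le5\rho^2/2$. The trajectory therefore enters and stays in the smaller rectangle where $v\ge5\rho^2/2$ and $p\le C/N$. There $\omega\le0.45$, and the Jacobian of \eqref{eq:plane} has
\[
\text{trace}=-\frac{2N\kappa'\omega}{(N-1)v}-\frac{2\kappa\rho^2}{s^2}-\frac{2\kappa'p}{sv}<0,\qquad
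\det=\frac{4N\kappa\kappa'\omega\rho^2}{(N-1)vs^2}>0 .
\]
The equations $\kappa=\kappa_*$ and $p/s=\eta/(2N\kappa_*)$ determine a unique equilibrium, which is thus a sink. Negative divergence excludes periodic orbits, so the Poincar\'e--Bendixson theorem gives convergence. The remaining claims follow from $\rho^2/s=1-p/s$, from $0<\kappa_*<1$, and from \eqref{eq:ab}.
\end{proof}

The state $z_*$ is not a critical point of the loss $\E\min_jg_j^2$, whose gradient in $X$ is $2HX\ne0$ there. Instead, the mean contraction is balanced by the term $\eta^2D$, which comes from the squared length of the steps. We now examine the directions that leave the plane.

\begin{lemma}\label{lem:spec}
For large $N$ and every $K\ge2$, the Jacobian of $F$ at $z_*$ acts as a scalar $\lambda$ on
\[
\mathcal U=\{(0,W):W\one=0,\ \one^TW=0\}.
\]
On a complementary invariant subspace, all its eigenvalues have negative real part. If $K-1>R(\eta)$ then $\lambda<0$, and otherwise $\lambda>0$.
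\end{lemma}

\begin{proof}
The Jacobian is block diagonal in $G$ and $W$. Indeed, $\dot W=0$ whenever $W=0$, and the terms of $\dot G$ that are linear in $W$ cancel because $\sum_lW_l=0$.

\emph{The $W$ block.} The first variation of $H_l$ is $-Q[J(W_l)]$. The full symmetry of $Q$ gives $Q[J(w)]\one=2Q[\one\one^T]w=2(\partial_sH)w$. Since $W\Gamma^0=W$, the linearization is
\[
W\mapsto-\eta\big(H+\tfrac2K\partial_sH\big)W .
\]
When the columns of $W$ are multiples of $\one$, the eigenvalue is $-\eta(\beta+2\Lambda''/(KNv))$. It is negative, since $\Lambda''>0$ by Lemma~\ref{lem:asym}(a). On $\mathcal U$, equation \eqref{eq:ab} and $1/K=\rho^2/(K-1)$ give
\[
\lambda=-\eta\alpha\Big(1-\frac{R_N}{K-1}\Big),\qquad
R_N=\frac{2\rho^2}s\cdot\frac{\omega^2\Lambda''}{(1-\kappa_*)\Lambda}.
\]
The function $(1+2/N-2\omega)^{-1/2}$ satisfies $\omega^2\Lambda''/\Lambda=3(\omega\Lambda'/\Lambda)^2$ exactly. As $\omega_\infty<\frac13$, Lemma~\ref{lem:asym}(a) shows that $\Lambda$ satisfies this identity at $z_*$ with error $o(1/N)$. Therefore
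\[
R_N=\frac{3(2-\eta)\kappa_*}{1-\kappa_*}+o(1/N)
=R(\eta)+\frac{6(2-\eta)}{\eta(N-1)}+o(1/N).
\]
For large $N$ this gives $R(\eta)<R_N<\lfloor R(\eta)\rfloor+1$. Since $K-1$ is an integer, $\lambda$ has the stated sign.

\emph{The $G$ block.} Divided by $\eta$, the linearization is
\[
\cL E=-HE-EH-Q[E]G-GQ[E]+\eta\Diag(HE+Q[E]\Sigma).
\]
It is unchanged when $G$ and $\Sigma$ are scaled together, so we take $v=1$. Then
\[
G=I+(p-\tfrac1N)\one\one^T,\qquad\Sigma=I+\tau\one\one^T,\qquad p=O(1/N),\qquad\tau\to\omega_\infty .
\]
The symmetric matrices are the direct sum of three subspaces. The first is the span of $I$ and $\one\one^T$, which is covered by Lemma~\ref{lem:conv}.

The second consists of the matrices with zero diagonal and zero row sums. On it, permutation symmetry gives $Q[E]=qE$ with $q=2(Q_{1122}-2Q_{1123}+Q_{1234})$. By \eqref{eq:prod},
\[
q=\E_y\int_0^\infty t\,S^{N-4}\big(S\,\partial_y^2S-(\partial_yS)^2\big)^2dt\ge0 .
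\]
So $\cL$ acts there as the negative scalar $-2(\alpha+q)$.

The third is spanned by $\diag(w)$ and $J(w)$ for $w\perp\one$. Permutation symmetry gives
\[
Q[\diag(w)]=A_1\diag(w)+A_2J(w),\qquad Q[J(w)]=B_1\diag(w)+B_2J(w),
\]
where, with a dot denoting summation over an index,
\begin{align*}
A_2&=Q_{1112}-Q_{1123},&A_1&=Q_{1111}-Q_{1122}-2A_2,\\
B_2&=2(Q_{112\cdot}-Q_{123\cdot}),&B_1&=2(Q_{111\cdot}-Q_{112\cdot})-2B_2 .
\end{align*}
By Lemma~\ref{lem:asym}(c), $A_1,B_1=O(L/N)$ and $A_2,B_2=O(L/N^2)$. In the basis $\diag(w),J(w)$, the matrix of $\cL$ has entries
\begin{align*}
\cL_{11}&=-2\alpha-2A_1+\eta\big[\alpha+\tfrac{\beta-\alpha}N+(1+\tau)A_1+(2+N\tau)A_2\big],\\
\cL_{12}&=-2B_1+\eta\big[\alpha+\beta+(1+\tau)B_1+(2+N\tau)B_2\big],\\
\cL_{21}&=-\tfrac{\beta-\alpha}N-(p-\tfrac1N)A_1-(1+Np)A_2,\\
\cL_{22}&=-\alpha-\beta-(p-\tfrac1N)B_1-(1+Np)B_2 .
\end{align*}
Multiply by $N/L$ and let $N\to\infty$. In the limit, $\kappa=1-\eta/2$ and $\tau=\kappa/(1+2\kappa)$, while $N\alpha/L\to1-\kappa$ and $N\beta/L\to1+2\kappa$. The upper right entry stays bounded, the lower left tends to $0$, and the lower right tends to $-(2+\kappa)$. By Lemma~\ref{lem:asym}(c), the upper left tends to
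\[
-2(1-\kappa)+5(1-\kappa)^2-3(1-\kappa)^2\big[(1+\tau)(1-\kappa)+3\tau\kappa\big].
\]
The bracket equals $1$, so this is $-2\kappa(1-\kappa)<0$. For large $N$ the matrix thus has negative trace and positive determinant.
\end{proof}

\subsection{Trapping with high probability}

From now on $N$ is fixed and large, and constants may depend on $N,K,\eta$. Expectations of increments are conditional on the past.

\begin{lemma}\label{lem:track}
Suppose $\lambda<0$. For every $\delta>0$ there are $r_0,c>0$ such that, for $r\le r_0$, with high probability $|z_k-\hat z(k/d)|<\delta$ for all $k\le T(c)$.
\end{lemma}

\begin{proof}
Shrink $\delta$ so that the $\Sigma_l$ are uniformly positive definite within distance $2\delta$ of the trajectory. Let $\sigma$ be the first $k$ with $|z_k-\hat z(k/d)|\ge\delta$.

\emph{Step 1: a deterministic criterion.} We use a standard argument from stochastic approximation (see \cite{Ben}). We claim there is $\eps>0$ such that, for large $d$, if $|z_0-\hat z(0)|\le\eps$, if $n\le\sigma$, and if
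\begin{equation}\label{eq:window}
\Big|z_{k'}-z_k-\frac1d\sum_{i=k}^{k'-1}F(z_i)\Big|\le\eps\qquad\text{whenever }k\le k'\le\min(k+d,n),
\end{equation}
then $n<\sigma$.

Indeed, by Gronwall's inequality, over any $td$ steps the sequence stays within $C_t(\eps+1/d)$ of the exact flow from its current position. Since $z_*$ is linearly stable, there are $\delta'<\delta/4$ and $t_1>0$ such that, in time $t_1$, the flow maps the $\delta'$-ball about $z_*$ into the $\delta'/2$-ball without leaving the $\delta/4$-ball. Choose $t_0$ after which $\hat z$ stays in the $\delta'/2$-ball. Apply the Gronwall estimate on $[0,t_0]$ and then on successive intervals of length $t_1$. For small $\eps$, each interval ends in the $\delta'$-ball, and the claim follows.

The error from replacing $F_{\Gamma,r}$ by $F$ in \eqref{eq:window} is $O(r+|\Gamma-\Gamma^0|)$. With high probability it is below $\eps/3$, once $r_0$ is small.

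\emph{Step 2: fresh rows.} Let $\Pi$ project onto the span of the rows of $X$ and $\Theta$. Before $\sigma$, equation \eqref{eq:step} gives
\begin{equation}\label{eq:chi}
|\Delta z|\le C\chi/d,\qquad\chi=d\,\|\Pi a\|^2/\|a\|^2\le d .
\end{equation}
As $\Pi$ has rank at most $N+K$, the variable $\chi$ has an exponential tail, uniformly in $d$. By Bernstein's inequality for martingales, the martingale part of one window, stopped at $\sigma$, exceeds $\eps/3$ with probability at most $Ce^{-c\eps^2d}$. A union bound over windows proves the lemma for $m=\infty$.

\emph{Step 3: properties of a finite matrix.} Let $m<\infty$. Normalize the rows to unit vectors $u_i$, which does not change the algorithm, and compute $g$ and $f$ from these. Put $\mu=C\sqrt{\log m/d}$. By concentration on the sphere, with high probability
\begin{equation}\label{eq:coh}
|\ip{u_i}{u_{i'}}|\le\mu\quad(i\ne i'),\qquad\|\Theta u_i\|\le\mu,\qquad\|X_0u_i\|\le\mu .
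\end{equation}

We also need the drift to be accurate at all states at once. Condition on the solutions and fix a class. For $X$ and $w\in\R^d$ of bounded norm, let $h(u)$ be any of
\[
d\,\tilde f\ip uw,\qquad d\,\tilde f^2,\qquad d\ip uw^2,
\]
where $\tilde f$ is $g_j\mathbb 1\{j=j_0\}$ or $|g_{j_0}|\sgn g_j$. The sets $\{\pm h>t\}$ are defined by a bounded number of polynomial inequalities of bounded degree in $O(d)$ parameters. So they have VC dimension $O(d)$ \cite{GJ}. The relative Vapnik--Chervonenkis inequality \cite[Section 5.1]{BBL} says that for a class of dimension $V$, with probability at least $1-1/m$, every set of probability $q$ has empirical frequency within
\[
C\big(\sqrt{qV\log m/m}+V\log m/m\big)
\]
of $q$. Here $|h|\le Cd$ and $\Pr(|h|>t)\le Ce^{-ct}$. Integrating over $t$ shows that every such $h$ has empirical mean within
\begin{equation}\label{eq:unif}
C\big(\sqrt{d\log m/m}+d^2\log m/m\big)\le\mu
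\end{equation}
of its expectation, since $m\ge d^3$. Fix data satisfying \eqref{eq:coh} and \eqref{eq:unif}. Before $\sigma$ we then have
\begin{equation}\label{eq:emp}
\E\Delta z=\big(F_{\Gamma,r}(z)+O(\mu)\big)/d,\qquad\E|\Delta z|+\E\|f\|^2\le C/d .
\end{equation}

\emph{Step 4: the iterates do not align with any row.} A single step could be large if an iterate were aligned with the sampled row. To exclude this, put $Z^i=\|Xu_i\|^2/\mu$, so that $Z_0^i\le\mu$. Let $\sigma'$ be the smaller of $\sigma$ and the first time some $Z^i$ exceeds $1$. Before $\sigma'$ we have $\|f\|\le C\sqrt\mu$ and $|\Delta z|\le C\mu$, and hence $\E|\Delta z|^2\le C\mu/d$.

Fix $i$ and write $y=Xu_i$. If a row $u\ne u_i$ is sampled, then
\[
\Delta Z^i=\big(-2\eta\ip yf\ip u{u_i}+\eta^2\|f\|^2\ip u{u_i}^2\big)/\mu,\qquad|\Delta Z^i|\le C\sqrt\mu\,\|f\|\le C\mu .
\]
If $u_i$ itself is sampled and has class $l$, one coordinate $y_j$ moves to a point between $y_j$ and $(1-\eta)y_j+\eta\ip{\theta_l}{u_i}$. Since $|1-\eta|<1$, its square increases by at most $C\ip{\theta_l}{u_i}^2$. So $\Delta Z^i\le C\mu$ in this case too. Let $\tilde\Delta$ equal this upper bound when $u_i$ is sampled, and $\Delta Z^i$ otherwise. Then
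\[
\Delta Z^i\le\tilde\Delta,\qquad|\tilde\Delta|\le C\mu,\qquad\E\tilde\Delta^2\le C\mu/d .
\]
Let $\bar H=K^{-1}\sum_lH_l$. Equations \eqref{eq:reg}, \eqref{eq:coh} and \eqref{eq:unif}, with $w=u_i$, give $\E[f\ip u{u_i}]=(\bar Hy+O(\mu))/d$. The row $u_i$ contributes only $O(\sqrt\mu/m)$ to this mean. Therefore
\[
\E\tilde\Delta=-\frac{2\eta}{\mu d}\ip y{\bar Hy}+O(\sqrt\mu/d).
\]
At $z_*$ the matrix $H$ is positive definite. Shrinking $\delta$ and $r_0$ if necessary, the first term is thus at most $b_kZ_k^i/d$, where $b_k=C$ for $k<t_0d$ and $b_k=-c$ afterwards.

Freedman's inequality \cite{Fr} says that a martingale started at zero, with increments at most $B$ and total conditional variance at most $V$, exceeds $\eps$ with probability at most $\exp(-\eps^2/(2V+2B\eps))$. On a window of $d$ steps stopped at $\sigma'$, we may take $B,V=O(\mu)$, both for $z$ and for $\tilde\Delta$. Since $\log m=o(1/\mu)$, a union bound covers all rows and all windows up to $T(c)$, for small $c$. So with high probability, up to time $\min(\sigma',T(c))$, we have \eqref{eq:window} by \eqref{eq:emp}, and also
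\[
Z_{k'}^i-Z_k^i\le\frac1d\sum_{n=k}^{k'-1}b_nZ_n^i+\eps\qquad(k\le k'\le k+d).
\]
Gronwall's inequality gives $Z^i\le C_1\eps$ up to time $\lceil t_0d\rceil$, where we may take $C_1\ge1/c$. A later excursion above $C_1\eps$ begins at a value at most $(C_1+1)\eps$. Over its next $n$ steps, $Z^i$ gains at most $-cC_1\eps n/d+\eps(1+n/d)\le\eps$. Hence $Z^i\le(C_1+2)\eps<1$ for small $\eps$. With Step 1, this rules out $\sigma'\le T(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:orig}]
For large $K=N$ we have $K-1>R(1)$, so Lemmas~\ref{lem:conv}--\ref{lem:track} apply. The squared distance from $x^{(j)}$ to $x_*^{(l)}$ is $(\Sigma_l)_{jj}$. Along $\hat z$ it equals $(1-1/N)v+s\ge2-2/K$. At $z_*$ it equals $s(1+(1-1/N)/\omega)$. This tends to $5$ as $K\to\infty$, since $s\to1$ and $\omega\to\frac14$. Take $K_0$ large, then $\delta$ small and $C$ large.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
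The entries of $W$ are the inner products that define $k_\delta$, and $W=0$ along $\hat z$. Apply Lemmas~\ref{lem:spec} and~\ref{lem:track}.
\end{proof}

\subsection{Escape below the threshold}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Since $m\ge d^3$, with high probability no row is repeated in the first $O(d\log d)$ steps. We may therefore assume $m=\infty$.

By Lemma~\ref{lem:spec}, $\lambda>0$ and the Jacobian $\mathcal A$ at $z_*$ is invertible. So $F_{\Gamma,r}$ has a zero $z^\circ$ within $O(r+|\Gamma-\Gamma^0|)$ of $z_*$. Write $\zeta=z-z^\circ=\zeta_u+\zeta_s$, with $\zeta_u\in\mathcal U$ and $\zeta_s$ in the stable subspace. Choose an inner product that makes these subspaces orthogonal and satisfies $\ip{\zeta_s}{\mathcal A\zeta_s}\le-c|\zeta_s|^2$.

Near $z_*$, \eqref{eq:chi} gives $\E|\Delta\zeta|^2\le C/d^2$. In the other direction, \eqref{eq:step} gives
\[
\E\|P\Delta W\|_F^2=\frac{\eta^2(1-1/N)}{d(d+2)}\,\E\Big[\|\Theta a\|^2\min_jg_j^2\Big]\ge\frac c{d^2},
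\]
because the last expectation is a positive continuous function of $(z,\Gamma)$. Fix $\gamma\in(0,1)$ so small that $\E|\Delta\zeta_u|^2-\gamma\E|\Delta\zeta_s|^2\ge c/d^2$, and put $V=|\zeta_u|^2-\gamma|\zeta_s|^2$. For small $\eps$, $r_0$ and $|\Gamma-\Gamma^0|$, the error $|F_{\Gamma,r}(z)-\mathcal A\zeta|$ is an arbitrarily small multiple of $|\zeta|$ on the ball $|\zeta|\le\eps$. On that ball we then have
\[
\E\Delta V\ge c\big(|\zeta|^2/d+1/d^2\big).
\]
Shrink $r_0$ so that $|z^\circ-z_*|\le\sqrt\gamma\,\eps/4$. The finite-time Gronwall estimate and Step 2 of Lemma~\ref{lem:track} do not use stability. With Lemma~\ref{lem:conv}, they show that for small $r_0$, with high probability $|\zeta|\le\eps/2$ at some fixed time of order $d$. Start from that time, and stop when $|\zeta|>\eps$.

For a large constant $B$, set $Y=dV/B$ and $\nu=(d|\zeta|^2+1)/B$, so that $\nu\ge|Y|+1/B$. By \eqref{eq:chi}, $|\Delta Y|\le C(|\zeta|\chi+\chi^2/d)/B\le C\chi/B$. Thus, with constants independent of $B$,
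\[
\E\Delta Y\ge\frac{c\nu}d,\qquad\E\big[(\Delta Y)^2e^{2|\Delta Y|}\big]\le\frac{C\nu}{Bd}.
\]
Let $\psi$ be increasing with $|\psi''|\le\psi'$, so that $\psi'(Y+h)\le e^{|h|}\psi'(Y)$. For large $B$, Taylor's theorem gives
\begin{equation}\label{eq:psi}
\E\Delta\psi(Y)\ge c\,\psi'(Y)\,\nu/d,\qquad\E(\Delta\psi(Y))^2\le C\,\psi'(Y)^2\,\nu/d .
\end{equation}

First take $\psi=\arsinh$. Its drift is at least $c/(Bd)$ per step and is bounded above. Its conditional variance is at most a constant times its drift, and $|\psi(Y)|\le\log d+C$ up to and including the exit. Stop also when the accumulated drift reaches $4\log d$, which takes $O(d\log d)$ steps. If no exit has occurred by then, the martingale part is below $-\log d$, while its variance is $O(\log d)$. By Chebyshev's inequality this has probability $O(1/\log d)$.

Next take $\psi(Y)=-e^{-Y}$. By \eqref{eq:psi}, the stopped process $e^{-Y}$ is a positive supermartingale. So $V$ falls more than $\gamma\eps^2/4$ below its starting value with probability at most $e^{-cd}$. With high probability, then, $V\ge-\gamma\eps^2/2$ at the exit, and
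\[
(1+\gamma)|\zeta_u|^2=V+\gamma|\zeta|^2\ge\gamma\eps^2/2 .
\]
The $\mathcal U$-component of $z-z_*$, which is $(0,PW)$, therefore has norm at least $\sqrt\gamma\,\eps/4$. Hence some entry of $W$ is at least a fixed $\delta>0$ in absolute value.
\end{proof}

\section{Conclusion and Future Work}

On Gaussian systems with many classes, MRK with a small swap probability takes superpolynomial time to converge. The method settles in a state where the iterates predict different values but carry no information about the classes. With many iterates, this state is stable exactly when $K-1>3(2-\eta)^2/\eta$.

Our proof does not give numerical values for $K_0$ or $N_0$, so the smallest number of classes that traps the original method, with $N=K$, remains open. We have also not treated large swap probabilities or systems with only $O(d)$ rows. Finally, Theorem~\ref{thm:sharp} suggests a relaxation parameter of order $1/K$. It would be useful to know whether that choice recovers all the solutions in nearly linear time in $d$ steps per class.

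\begin{thebibliography}{99}\small
\bibitem{GYN} E. George, Y. Yaniv and D. Needell, Multi-randomized Kaczmarz for latent class regression, arXiv:2212.03962.
\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009).
\bibitem{KQ} J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis, Global convergence of EM algorithm for mixtures of two component linear regression, arXiv:1810.05752.
\bibitem{TV} Y. S. Tan and R. Vershynin, Online stochastic gradient descent with arbitrary initialization solves non-smooth, non-convex phase retrieval, arXiv:1910.12837.
\bibitem{KC} J. Kwon and C. Caramanis, EM converges for a mixture of many linear regressions, arXiv:1905.12106.
\bibitem{YCS} X. Yi, C. Caramanis and S. Sanghavi, Solving a mixture of many random linear equations by tensor decomposition and alternating minimization, arXiv:1608.05749.
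\bibitem{Jin} C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan, Local maxima in the likelihood of Gaussian mixture models, \emph{NeurIPS} (2016).
\bibitem{ZZ} Y. Zhang, M. Zhou, W. Xu, M. Fazel and S. S. Du, Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions?, arXiv:2610.07551.
\bibitem{CVD} A. Candocia, A. Varma and M. Davenport, Provably learning mixtures of linear experts, arXiv:2611.05184.
\bibitem{SS} D. Saad and S. A. Solla, Dynamics of on-line gradient descent learning for multilayer neural networks, \emph{NeurIPS} (1995).
\bibitem{BGJ} G. Ben Arous, R. Gheissari and A. Jagannath, High-dimensional limit theorems for SGD: effective dynamics and critical scaling, \emph{NeurIPS} (2022).
\bibitem{BFR} M. Biehl, A. Freking and G. Reents, Dynamics of on-line competitive learning, \emph{Europhys. Lett.} 38 (1997), 73--78.
\bibitem{Ben} M. Bena\"im, Dynamics of stochastic approximation algorithms, \emph{S\'eminaire de Probabilit\'es XXXIII} (1999).
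\bibitem{GJ} P. Goldberg and M. Jerrum, Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Machine Learning} 18 (1995).
\bibitem{BBL} S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, \emph{ESAIM Probab. Stat.} 9 (2005).
\bibitem{Fr} D. Freedman, On tail probabilities for martingales, \emph{Ann. Probab.} 3 (1975).
\end{thebibliography}

\end{document}
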